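# Sufficient decrease suffices for the acceleration of Riemannian descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, any map that lowers a convex function by $c\|\nabla f\|^2$ can be accelerated to the rate $1/k^2$, however far it moves its argument. Over a Riemannian manifold, the guarantee of Srinivasan and Wilson (2022) for such maps carries an additional term of order $1/k$ caused by metric distortion. We ask whether this term is the price of allowing long steps, and show that it is not. On Hadamard manifolds we accelerate every descent map to a dimension-free $O(1/k^2)$ rate, with no Lipschitz assumption on the gradient. On symmetric Hadamard manifolds with curvature at least $-\kappa$, the rate is $O((1+\sqrt\kappa R)R^2/(ck^2))$, where $R$ bounds the initial distance to a minimiser, and the iterates need not be bounded. On compact convex subsets of arbitrary manifolds we lose only a polylogarithmic factor. The method keeps its momentum at $O(\log\log k)$ base points, obtained by contracting the manifold towards past iterates. It applies to descent maps of every order, and also accelerates the proximal point and cubic-regularised Newton algorithms.

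## 1 Introduction

We study the minimisation of a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\mathcal M$, given a map $G$ of which we know only that
$$f(G(x))\le f(x)-c\,\|\operatorname{grad}f(x)\|^2. \tag{1}$$
A gradient step on a smooth function satisfies (1). So do exact line search, greedy block minimisation, and a gradient step followed by any heuristic that does not increase $f$. These maps can move a long way even when the gradient is tiny. Nesterov's Euclidean scheme is indifferent to this, since its analysis uses nothing about $G$ beyond (1) [18, 23]. Over a manifold, a long step changes the tangent space in which the minimiser is being tracked, and the resulting distortion need not decay.

Srinivasan and Wilson [21] studied exactly this setting. Using the valid distortion rates $\delta_k$ of Ahn and Sra [1], they obtained over a bounded set $A$ a guarantee of order
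$$\frac{E_0}{k^2}+\frac{\operatorname{diam}(A)^2\,(1-1/\delta_{\max})}{c\,k}, \tag{2}$$
where $E_0$ is an initial energy. A term of order $1/k$ also appears in the earlier result of Alimisis et al. [2]. For strongly $g$-convex functions, [21] shows eventual acceleration provided that $f$ has Lipschitz gradients and that the lengths of the steps taken by $G$ decay geometrically. Full acceleration is known for particular steps. Martínez-Rubio [15] obtains it for smooth functions in constant curvature. Kim and Yang [12] obtain it for the gradient step under bounded curvature, and their distortion lemma uses that the step is a small multiple of the gradient. Martínez-Rubio and Pokutta [16] and Martínez-Rubio et al. [17] accelerate approximate proximal steps on Hadamard manifolds. The latter reduce the multiplicative geometric penalty in the iteration count to $\widetilde O(\sqrt\zeta)$, where $\zeta\asymp1+\sqrt\kappa\operatorname{diam}(A)$. Some penalty is unavoidable by the lower bounds of Hamilton and Moitra [10] and Criscitiello and Boumal [4]. Higher-order Riemannian methods have recently been studied in [9, 11]. To our knowledge, no rate better than $1/k$ was known for a general map satisfying (1) under variable curvature.

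We therefore ask: *is (1) alone sufficient for acceleration over a manifold?* One cannot answer this by discarding $G$ and taking gradient steps. If $\varphi$ is convex and $1$-Lipschitz with minimum $0$, then $f=\varphi^2$ admits maps satisfying (1) with $c=1/4$. Yet values and gradients alone give no rate better than $1/k$ for such $f$ in high dimension, by the classical $1/\sqrt k$ lower bound for $\varphi$ [18]. We show that the answer is nevertheless yes, using a scheme different from that of [21].

### 1.1 Background

**Manifolds and maps.** We write $\operatorname{Exp}$, $\operatorname{Log}$ and $d$ for the exponential map, its inverse and the distance. We omit base points from inner products and norms. The differential of a map $h$ at $b$ is $Dh(b)$, and its adjoint is $Dh(b)^*$. A Hadamard manifold is complete and simply connected, with non-positive sectional curvature. It is symmetric if its curvature tensor $\mathcal R$ satisfies $\nabla\mathcal R=0$. Hyperbolic spaces, positive definite matrices with the affine-invariant metric, and their products are symmetric Hadamard manifolds.

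**Functions.** A function is $g$-convex if it is convex along geodesics. When it is differentiable, this gives $f(w)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_x w\rangle$. We write $\Delta(x)=f(x)-f(x^\star)$ for a minimiser $x^\star$. A $\mu$-strongly $g$-convex function satisfies $\Delta(x)\ge\frac\mu2d(x,x^\star)^2$. Throughout, $p>1$ and $q=p/(p-1)$.

## 2 Descent oracles and geodesic contractions

We work under the following assumptions. They follow those of [21], except that $A$ may be unbounded.

- **(A1)** Any two points of $A\subseteq\mathcal M$ are joined by a unique minimising geodesic, which lies in $A$, and $\operatorname{Log}$ is smooth near $A\times A$.
- **(A2)** $f$ is differentiable and $g$-convex on $A$. It has a minimiser $x^\star\in A$, and the initialisation $x_0\in A$ satisfies $d(x_0,x^\star)\le R$.
- **(A3)** The iterates lie in $A$, and the geodesics used to form them are minimising.

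If $\mathcal M$ is Hadamard and $A=\mathcal M$, then (A1) and (A3) hold automatically. The next definition treats explicit and implicit methods together. It combines the two progress conditions used in the Euclidean case by Wilson et al. [23].

**Definition 1 ($p$-descent oracle).** A $p$-descent oracle with constant $c>0$ takes a point $\bar x$ and returns points $x,y$ such that
$$f(y)+c\,\|\operatorname{grad}f(x)\|^{q}\le f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_x\bar x\rangle. \tag{3}$$

The geometry enters through the *contraction* towards a point $o$ by a factor $\sigma\in(0,1]$,
$$h_{o,\sigma}(w)=\operatorname{Exp}_o(\sigma\operatorname{Log}_o w).$$

**Definition 2 (Regular set).** Let $\beta\ge1$ and $\Lambda\ge0$. A set $A$ satisfying (A1) is $(\beta,\Lambda)$-regular if for all $o,b,w\in A$ and $\sigma\in(0,1]$, with $h=h_{o,\sigma}$,
$$\|D\operatorname{Log}_o(b)\|\le\beta,\qquad \|\operatorname{Log}_ow-\operatorname{Log}_ob-D\operatorname{Log}_o(b)[\operatorname{Log}_bw]\|\le\Lambda\,d(b,w)^2, \tag{4a}$$
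$$\|Dh(b)\|\le\sigma\beta,\qquad \|\operatorname{Log}_{h(b)}h(w)-Dh(b)[\operatorname{Log}_bw]\|\le\sigma\Lambda\,d(b,w)^2. \tag{4b}$$

**Proposition 3 (Regularity constants).**

1. *A symmetric Hadamard manifold with sectional curvature at least $-\kappa$ is $(1,\sqrt\kappa)$-regular.*
2. *Let $A$ be a convex set of diameter $D$ in a Hadamard manifold, with $\|\mathcal R\|\le\kappa$ and $\|\nabla\mathcal R\|\le\kappa'$ on $A$. Then $A$ is $(1,\,2\kappa D+\kappa'D^2)$-regular.*
3. *In any Riemannian manifold, a compact set satisfying (A1) is $(\beta,\Lambda)$-regular for some finite $\beta$ and $\Lambda$.*

### Examples of $p$-descent oracles

We verify the following in Appendix B.1.

1. A *$p$-backward descent map* is a map $G$ with $f(G(x))\le f(x)-c\|\operatorname{grad}f(x)\|^q$ for all $x$. It gives an oracle with $x=\bar x$ and $y=G(\bar x)$. The case $p=2$ is (1).
2. The proximal step $x=y=\operatorname{argmin}_w\{f(w)+d(w,\bar x)^2/(2\eta)\}$ is a $2$-descent oracle with $c=\eta$.
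3. Let $f$ have $\rho$-Lipschitz Hessians, and let $s$ satisfy
$$\big\|\operatorname{grad}f(\bar x)+\operatorname{Hess}f(\bar x)[s]+2\rho\|s\|s\big\|\le\tfrac\rho2\|s\|^2 .$$
The cubic-regularised Newton step $x=y=\operatorname{Exp}_{\bar x}(s)$ is a $3$-descent oracle with $c=(27\rho)^{-1/2}$.

## 3 Accelerating arbitrary descent maps for $g$-convex and strongly $g$-convex functions

The idea is to track a contracted copy of $x^\star$. Contract both $x_0$ and $x^\star$ towards a recent iterate, which we call an *anchor*, by a factor $1/a$. By convexity, the image of $x^\star$ keeps a fraction $1/a$ of its advantage over the anchor. The two images are within distance of order $R/a$, so any later change of base point acts linearly on their difference, up to a relative error of order $1/a$. Long steps have thus become cheap.

The anchor must be replaced somewhat more than $a$ times to keep up with the function values, and each replacement is itself a long step. We make those steps cheap by an earlier contraction towards a more slowly changing anchor, and so on. At each level, an online gradient method learns the linearisation error.

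**Parameters.** Let $A$ be $(\beta,\Lambda)$-regular, and put
$$\zeta=1+\Lambda R,\qquad\theta=2^{-3p/2},\qquad m_\ell=2^{\,2^\ell+4\ell-6}\quad(\ell\ge1).$$
Let $N$ and $K_0$ be the least powers of two with $N\ge4\zeta/\theta$ and $K_0\ge2/\theta$.

The algorithm first calls the oracle at $x_0$ and keeps the returned point $y$. It then runs epochs of lengths $K=K_0,2K_0,4K_0,\dots$. Each epoch starts from the point kept so far, denoted $y_0$, and returns $y_K$.

In an epoch of length $K$, let $J$ be the least $\ell$ with $Nm_\ell\ge K$. For $1\le\ell\le J$, split the steps $1,\dots,K$ into $n_\ell=\min\{Nm_\ell,K\}$ consecutive *level-$\ell$ blocks* of equal length. These partitions are nested, and $n_J=K$. Set
$$a_0=1,\qquad a_\ell=\frac{\theta n_\ell}{2^{\ell+1}}\ \ (1\le\ell<J),\qquad a_J=\frac{\theta K}2,$$
$$r_1=\beta^{2J}R,\qquad r_\ell=\frac{\zeta\,r_1}{a_{\ell-1}}\ \ (2\le\ell\le J).$$

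**The updates.** In every epoch, $b_0=x_0$. Step $t=1,\dots,K$ has four parts.

- **(U1)** For $\ell=1,\dots,J$ in order, if $t$ begins a level-$\ell$ block, set
$$o_\ell=y_{t-1},\qquad h_\ell=h_{o_\ell,\;a_{\ell-1}/a_\ell},\qquad b_\ell=h_\ell(b_{\ell-1}),\qquad P_\ell=\frac{a_\ell}{a_{\ell-1}}Dh_\ell(b_{\ell-1}),$$
and reset $z_\ell=0\in T_{b_\ell}\mathcal M$ and $S_\ell=0$.
- **(U2)** Put $v_0=0$ and $v_\ell=P_\ell v_{\ell-1}+z_\ell$ for $\ell\ge1$. Set $\bar x_t=\operatorname{Exp}_{b_J}(v_J/a_J)$.
- **(U3)** Call the oracle at $\bar x_t$ to get $(x_t,y)$. Let $y_t$ be whichever of $y_{t-1}$ and $y$ has the smaller value, and let $g_t=\operatorname{grad}f(x_t)$.
- **(U4)** Put $\hat g_J=D\operatorname{Log}_{x_t}(b_J)^*g_t$ and $\hat g_{\ell-1}=P_\ell^*\hat g_\ell$. For $\ell=1,\dots,J$, update
$$S_\ell\leftarrow S_\ell+\|\hat g_\ell\|^2,\qquad z_\ell\leftarrow\Pi_{r_\ell}\big(z_\ell-r_\ell\,\hat g_\ell/\sqrt{S_\ell}\big).$$

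Here $\Pi_r$ is the projection onto the ball of radius $r$ about the origin, and $0/0=0$. To state the guarantees, define
$$\varepsilon_\nu(k)=\lambda(k)\cdot\frac{R^p}{(ck)^{p-1}}\cdot\min\Big\{1,\frac\zeta k\Big\}^{\nu},\qquad\lambda(k)=\big(2\log_2(k+1)\big)^{6p\log_2\beta}. \tag{5}$$
On Hadamard manifolds $\beta=1$, and so $\lambda\equiv1$.

**Theorem 4 (Rate over $g$-convex functions).** *Assume (A1)–(A3), and let $A$ be $(\beta,\Lambda)$-regular. For every $p$-descent oracle and every $k\ge1$, the point $y$ kept by the algorithm after $k$ oracle calls satisfies*
$$f(y)-f(x^\star)\le C_p\,\varepsilon_\nu(k),\qquad\nu=\min\{1,p/2\},$$
*where $C_p$ depends only on $p$.*

Taking $A=\mathcal M$ and using Proposition 3 gives the following.

**Corollary 5 (Symmetric Hadamard manifolds).** *Let $\mathcal M$ be a symmetric Hadamard manifold with sectional curvature at least $-\kappa$. Let $f:\mathcal M\to\mathbb R$ be differentiable and $g$-convex, with a minimiser within distance $R$ of $x_0$. For every map $G$ satisfying (1), the algorithm finds in $k$ calls to $G$ a point $y$ with*
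$$f(y)-f(x^\star)\le C\,\frac{R^2}{c}\,\min\Big\{\frac1k,\ \frac{1+\sqrt\kappa R}{k^2}\Big\},$$
*where $C$ is an absolute constant.*

**Remark.** The middle factor of (5) is the curvature-free rate of [21] for unaccelerated $p$-descent methods, with $R$ in place of $\operatorname{diam}(A)$. The last factor is the gain from acceleration. For $p=2$, the $1/k$ term of (2) is gone, and the exponent $2$ is optimal already in Euclidean space [18]. In Corollary 5, the geometric penalty in the number of calls is $\sqrt\zeta$. This is the penalty obtained in [17] for proximal steps, but here it holds for every descent map, without logarithms and without confining the iterates.

**Remark.** On a general Hadamard manifold, (A3) holds for backward descent maps whenever $f$ is $g$-convex on $\mathcal M$ and $\{f\le f(x_0)\}$ is bounded. Indeed, all $y_t$ and $b_\ell$ lie in this sublevel set, and $d(\bar x_t,b_J)\le3R$ by (9) below. We may therefore take $A$ to be its closed $3R$-neighbourhood. The constant $\Lambda$ then involves $\nabla\mathcal R$, which (2) does not.

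**Remark.** Srinivasan and Wilson [21] close by asking whether the proximal point and cubic-regularised Newton methods can be accelerated. For the former, see [16, 17]. For the latter, Example 3 and Theorem 4 give the rate $O(\zeta\rho R^3/k^3)$ on Hadamard manifolds, compared with $O(\rho\operatorname{diam}(A)^3/k^2)$ in [21].

**Remark.** The algorithm does not need to know $c$. Besides the oracle call, each step uses one function value, one gradient and $O(\log\log k)$ geometric operations. The differentials are given by Jacobi fields, which have closed forms on symmetric spaces. Several ingredients have Euclidean precedents: a pull towards a periodically refreshed point [3], contraction of the domain [7], adding the predictions of several online learners [6], and adaptive step sizes in accelerated methods [13, 22]. What we add is the nesting of contractions to control distortion.

For strongly $g$-convex functions, restarting gives acceleration without the smoothness and step-length conditions of [21].

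**Proposition 6 (Rate over $\mu$-strongly $g$-convex functions).** *In the setting of Theorem 4, let $p=2$ and $\beta=1$, and let $f$ be $\mu$-strongly $g$-convex with $\mu c\le1$. A restarted version of the algorithm finds $y$ with $f(y)-f(x^\star)\le\epsilon$ in*
$$O\left(\frac{\sqrt{\Lambda R}+\log(2+\mu R^2/\epsilon)}{\sqrt{\mu c}}\right)$$
*oracle calls.*

### 3.1 A faster rate for $p$-backward descent maps with a geodesic search

For $p>2$, Theorem 4 gives the exponent $p$ of Nesterov-style acceleration. Euclidean schemes with a search, in the style of Monteiro and Svaiter, reach the exponent $(3p-2)/2$ [23]. We can reach it for every $p$-backward descent map $G$ by replacing (U3) with the following update, which uses $c$ and an exact one-dimensional search.

- **(U3′)** Let $x_t$ minimise $f$ on the geodesic segment from $y_{t-1}$ to $\bar x_t$, and let $g_t=\operatorname{grad}f(x_t)$. If $cK\|g_t\|^q\le\varepsilon_{p/2}(K)$, *accept* the step and set $y_t=G(x_t)$. Otherwise, overwrite $y_{t-1}$ with $G(x_t)$ and repeat step $t$ from (U1).

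**Theorem 7 (Rate with a geodesic search).** *Under the assumptions of Theorem 4, let $G$ be a $p$-backward descent map. After $k\ge1$ calls to $G$, including those in repeated steps, the modified algorithm satisfies*
$$f(y)-f(x^\star)\le C_p\,\varepsilon_{p/2}(k).$$
*On Hadamard manifolds, this is at most $C_p\,\zeta^{p/2}R^p\,c^{1-p}\,k^{-(3p-2)/2}$.*

## 4 Conclusion

We have shown that sufficient decrease is enough for acceleration over Riemannian manifolds, with no control on where the descent map moves. We leave three questions open. Can $\nabla\mathcal R$ be removed from the constant while keeping it dimension-free? Is the polylogarithmic factor needed in the presence of positive curvature? Does Theorem 7 extend to implicit oracles, which would give the exponent $7/2$ for cubic-regularised Newton?

## Appendix A. Further definitions

Our sign convention is that $\langle\mathcal R(X,Y)Y,X\rangle$ is the sectional curvature for orthonormal $X,Y$. The norms of $\mathcal R$ and $\nabla\mathcal R$ are their norms as multilinear maps.

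A symmetric Hadamard manifold has non-positive curvature operator [20, Chapter 10]. That is, the symmetric form $(X\wedge Y,Z\wedge V)\mapsto-\langle\mathcal R(X,Y)V,Z\rangle$ is positive semidefinite. If the sectional curvature is at least $-\kappa$, the Cauchy–Schwarz inequality for this form gives
$$\|\mathcal R(X,Y)Z\|^2\le-\kappa\,\langle\mathcal R(X,Y)Y,X\rangle\,\|Z\|^2. \tag{6}$$

Let $\Gamma$ denote parallel transport along $t\mapsto\operatorname{Exp}_x(ts)$ from $t=0$ to $t=1$. A function with $\rho$-Lipschitz Hessians satisfies [8, Corollary 10.56]
$$\|\Gamma^{-1}\operatorname{grad}f(\operatorname{Exp}_xs)-\operatorname{grad}f(x)-\operatorname{Hess}f(x)[s]\|\le\tfrac\rho2\|s\|^2.$$
This is the only property of such functions that we use.

## Appendix B. Proofs for the results in Section 2

**Proof of Proposition 3.** Fix $o\in A$ and a unit-speed geodesic $\gamma$ of $\mathcal M$ with $\gamma(0)\in A$. Let $F(s,t)=\operatorname{Exp}_o(t\operatorname{Log}_o\gamma(s))$, and put
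$$T=\partial_tF,\qquad Y=\partial_sF,\qquad W=D_s\partial_sF.$$
We evaluate these fields at $s=0$, and primes denote $D_t$. Then $Y(0)=W(0)=W(1)=0$ and $\|Y(1)\|=1$. The velocity and covariant acceleration of $h_{o,\sigma}\circ\gamma$ are $Y(\sigma)$ and $W(\sigma)$. The first two derivatives of $\operatorname{Log}_o\circ\gamma$ are $Y'(0)$ and $W'(0)$.

*Reduction to a bound on $Y$ and $W$.* Suppose that for all such $o,\gamma$ and all $t\in[0,1]$,
$$\|Y(t)\|\le\beta t,\qquad\|W(t)\|\le\Lambda_0t. \tag{7}$$
We claim that $A$ is $(\beta,\beta^2\Lambda_0)$-regular. Letting $t\to0$ gives $\|Y'(0)\|\le\beta$ and $\|W'(0)\|\le\Lambda_0$, so (4a) follows from Taylor's theorem. The first part of (4b) is immediate.

For the second part, let $\omega:[0,1]\to A$ be the image under $h$ of the geodesic from $b$ to $w$. Let $\phi=\operatorname{Log}_{h(b)}\circ\,\omega$ and $d=d(b,w)$. Then $\phi(0)=0$ and $\dot\phi(0)=Dh(b)[\operatorname{Log}_bw]$. The chain rule gives
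$$\|\ddot\phi\|\le\Lambda_0\|\dot\omega\|^2+\beta\|D_s\dot\omega\|\le\Lambda_0\sigma^2\beta^2d^2+\beta\sigma\Lambda_0d^2\le2\sigma\beta^2\Lambda_0d^2.$$
Taylor's theorem proves the claim.

*Part 3.* The fields $Y$ and $W$ depend smoothly on $(o,\gamma(0),\dot\gamma(0),t)$, which ranges over a compact set, and they vanish at $t=0$. Hence (7) holds for some $\beta$ and $\Lambda_0$.

*The equation for $W$.* The following computation also appears in [5, 14]. We have $Y''+\mathcal R(Y,T)T=0$, $D_sT=Y'$, and $D_tD_s-D_sD_t=\mathcal R(T,Y)$. Therefore
$$W''=D_sY''+\mathcal R(T,Y)Y'+\big(\mathcal R(T,Y)Y\big)'.$$
Substitute the Jacobi equation and expand. The Bianchi identity gives $\mathcal R(T,Y')Y-\mathcal R(Y,Y')T=\mathcal R(T,Y)Y'$, and we obtain
$$W''+\mathcal R(W,T)T=E,\qquad E=(\nabla_T\mathcal R)(T,Y)Y+(\nabla_Y\mathcal R)(T,Y)T+4\mathcal R(T,Y)Y'.$$

Now let $\mathcal M$ be Hadamard. Then $\|Y\|$ is convex, so $\|Y(t)\|\le t$, and
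$$(\|Y\|^2)''=2\|Y'\|^2+2Q,\qquad Q=-\langle\mathcal R(Y,T)T,Y\rangle\ge0.$$
For $\epsilon>0$, the function $\chi=(\|W\|^2+\epsilon)^{1/2}$ satisfies $\chi''\ge\langle W,W''\rangle/\chi\ge-\|E\|$. Suppose that $\psi\ge0$, $\psi(0)=0$ and $\psi''\ge\|E\|$. Letting $\epsilon\to0$ shows that $\|W\|+\psi$ is convex. Since $W(0)=W(1)=0$, we get $\|W(t)\|\le t\,\psi(1)$. Thus (7) holds with $\beta=1$ and $\Lambda_0=\psi(1)$, and it remains to choose $\psi$.

*Part 1.* Here $\nabla\mathcal R=0$, so (6) gives
$$\|E\|\le4\sqrt{\kappa Q}\,\|Y'\|\le\sqrt\kappa\,(\|Y\|^2)''.$$
Take $\psi=\sqrt\kappa\,\|Y\|^2$, for which $\psi(1)=\sqrt\kappa$.

*Part 2.* Since $\|T\|\le D$ and $\|Y\|\le1$,
$$\|E\|\le2\kappa'D^2+4\kappa D\|Y'\|\le2\kappa'D^2+2\kappa D+2\kappa D\|Y'\|^2.$$
Take $\psi=(\kappa'D^2+\kappa D)t^2+\kappa D\|Y\|^2$, for which $\psi(1)=2\kappa D+\kappa'D^2$. ∎

### B.1 Proofs for the examples of descent oracles

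In Example 1, $\operatorname{Log}_x\bar x=0$, so (3) is the defining inequality of $G$.

In Example 2, optimality gives $\operatorname{Log}_x\bar x=\eta\operatorname{grad}f(x)$, so (3) holds with equality.

For Example 3 we argue as in [19]. Let $g=\operatorname{grad}f(x)$. The condition on $s$ and the last inequality of Appendix A give $\Gamma^{-1}g=-2\rho\|s\|s+e$ with $\|e\|\le\rho\|s\|^2$. Hence $\|g\|\le3\rho\|s\|^2$. Since $\operatorname{Log}_x\bar x=-\Gamma s$,
$$\langle g,\operatorname{Log}_x\bar x\rangle\ge\rho\|s\|^3\ge(27\rho)^{-1/2}\|g\|^{3/2}.\qquad∎$$

## Appendix C. Proofs for the results in Section 3

### C.1 The analysis of one epoch

We first record some properties of the parameters. We have $m_1=1$, so $n_1=\min\{N,K\}$. If $J=1$, then $a_1=\theta K/2\ge1$. If $J\ge2$, then $a_1=\theta N/4\ge\zeta$, and $m_{\ell+1}\ge64m_\ell$. In both cases,
$$1=a_0\le a_1\le\dots\le a_J,\qquad\sum_{\ell=1}^J\frac{a_\ell}{n_\ell}\le\theta. \tag{8}$$

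For $1\le\ell<J$ we have $a_\ell\ge\zeta\,2^{1-\ell}m_\ell$ and $m_{\ell+1}=2^{10-4\ell}m_\ell^2$. It follows that
$$r_{\ell+1}\le\frac{2^{\ell-1}r_1}{m_\ell}=\frac{2^{4-\ell}\,r_1}{\sqrt{m_{\ell+1}}}.$$
Since $m_{\ell+1}\ge64$ and $n_{\ell+1}\le n_1m_{\ell+1}$, for every $\alpha\in(0,\frac12]$ we get
$$\sum_{\ell=1}^Jr_\ell\le3r_1,\qquad\sum_{\ell=1}^Jr_\ell\,n_\ell^\alpha\le17\,r_1n_1^\alpha. \tag{9}$$

Finally, if $J\ge2$, then $K>Nm_{J-1}\ge2^{2^{J-1}}$. Thus $J\le1+\log_2\log_2K$ in all cases. Together with $N\le8\zeta/\theta$, this gives
$$\beta^{6pJ}\le\lambda(K),\qquad\frac{n_1}K\le\frac8\theta\min\Big\{1,\frac\zeta K\Big\}. \tag{10}$$

**Lemma 8 (Progress in an epoch).** *For every $\alpha\in(0,\frac12]$, an epoch of length $K$ satisfies*
$$\Delta(y_K)\le\theta\,\Delta(y_0)+\frac{56\,\beta^{6J}R\,n_1^\alpha}{K}\Big(\sum_{t=1}^K\|g_t\|^{\frac1{1-\alpha}}\Big)^{1-\alpha}-\frac{\theta c}2\sum_{t=1}^K\|g_t\|^q.$$
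*The same holds for a completed epoch with (U3′), where $g_t$ refers to the accepted run of step $t$ and each $y_t$ has its final value.*

**Proof.** We use two facts about the oracle: $f(y_t)$ is non-increasing in $t$, and
$$f(y_t)+c\|g_t\|^q\le f(x_t)+\langle g_t,\operatorname{Log}_{x_t}\bar x_t\rangle. \tag{11}$$
Under (U3), these follow from (3) and the choice of $y_t$. Under (U3′), the search gives $f(x_t)\le f(y_{t-1})$ and $\langle g_t,\operatorname{Log}_{x_t}\bar x_t\rangle\ge0$, and overwriting $y_t$ only lowers its value. Because (U1) is repeated after each overwrite, the anchors in accepted steps are the final values of the corresponding iterates.

*Step 1: contracted copies of the minimiser.* At step $t$, define
$$w_0=x^\star,\qquad w_\ell=h_\ell(w_{\ell-1}),\qquad u_\ell=a_\ell\operatorname{Log}_{b_\ell}w_\ell.$$
By (4b), $d(b_\ell,w_\ell)\le\beta^\ell R/a_\ell$, so $\|u_\ell\|\le\beta^\ell R$. Put $e_1=u_1$, and $e_\ell=u_\ell-P_\ell u_{\ell-1}$ for $\ell\ge2$. Then $\|e_1\|\le r_1$. For $\ell\ge2$, (4b) gives
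$$\|e_\ell\|=a_\ell\big\|\operatorname{Log}_{b_\ell}w_\ell-Dh_\ell(b_{\ell-1})[\operatorname{Log}_{b_{\ell-1}}w_{\ell-1}]\big\|\le a_{\ell-1}\Lambda\,d(b_{\ell-1},w_{\ell-1})^2\le\frac{\beta^{2J}\Lambda R^2}{a_{\ell-1}}\le r_\ell.$$
The point $b_\ell$ and the vector $e_\ell$ depend on $t$ only through $o_1,\dots,o_\ell$. As the partitions are nested, they are **constant on each level-$\ell$ block**.

*Step 2: the values of the copies.* Convexity along the geodesic from $o_\ell$ to $w_{\ell-1}$ gives
$$a_\ell\Delta(w_\ell)\le a_{\ell-1}\Delta(w_{\ell-1})+(a_\ell-a_{\ell-1})\Delta(o_\ell).$$
Sum over $\ell$, using $\Delta(w_0)=0$ and $a_J=1+\sum_\ell(a_\ell-a_{\ell-1})$. This yields
$$\Delta(y_t)\le a_J\big(f(y_t)-f(w_J)\big)+\sum_{\ell=1}^J(a_\ell-a_{\ell-1})\big(f(o_\ell)-f(y_t)\big).$$
Within a level-$\ell$ block, $f(o_\ell)-f(y_t)$ lies between $0$ and the total decrease of $f$ over that block. Each block has $K/n_\ell$ steps, so $\sum_t(f(o_\ell)-f(y_t))\le(K/n_\ell)\Delta(y_0)$. Summing over $t$ and using (8),
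$$K\Delta(y_K)\le\theta K\Delta(y_0)+\sum_{t=1}^Ka_J\big(f(y_t)-f(w_J)\big). \tag{12}$$

*Step 3: linearisation.* Combine (11) with $f(w_J)\ge f(x_t)+\langle g_t,\operatorname{Log}_{x_t}w_J\rangle$ to get
$$a_J\big(f(y_t)-f(w_J)\big)+a_Jc\|g_t\|^q\le a_J\langle g_t,\operatorname{Log}_{x_t}\bar x_t-\operatorname{Log}_{x_t}w_J\rangle=\langle\hat g_J,v_J-u_J\rangle+\langle g_t,\xi_t\rangle, \tag{13}$$
where
$$\xi_t=a_J(\operatorname{Log}_{x_t}\bar x_t-\operatorname{Log}_{x_t}w_J)-D\operatorname{Log}_{x_t}(b_J)[v_J-u_J].$$
We claim that
$$\|\xi_t\|\le5\beta^{6J}R\,n_1/K. \tag{14}$$
If $J=1$, then $n_1=K$ and $z_1$ is reset at every step. Thus $v_1=0$, and the first part of (4a) gives $\|\xi_t\|\le2\beta\|u_1\|\le2\beta^2R$.

If $J\ge2$, then $\|P_\ell\|\le\beta$ and (9) give $\|v_J\|\le3\beta^{3J}R$. Apply the second part of (4a) with $o=x_t$ and $b=b_J$, once to $\bar x_t$ and once to $w_J$:
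$$\|\xi_t\|\le\frac{\Lambda(\|v_J\|^2+\|u_J\|^2)}{a_J}\le\frac{10\beta^{6J}\Lambda R^2}{a_J}.$$
Now (14) follows from $\Lambda R\le\theta N/4$, $a_J=\theta K/2$ and $n_1=N$.

*Step 4: regret.* We have $v_1-u_1=z_1-e_1$, and $v_\ell-u_\ell=P_\ell(v_{\ell-1}-u_{\ell-1})+z_\ell-e_\ell$ for $\ell\ge2$. Therefore
$$\langle\hat g_J,v_J-u_J\rangle=\sum_{\ell=1}^J\langle\hat g_\ell,z_\ell-e_\ell\rangle,\qquad\|\hat g_\ell\|\le\beta^J\|g_t\|.$$
By Step 1, Lemma 9 applies on each level-$\ell$ block $I$, in the fixed space $T_{b_\ell}\mathcal M$ and with the fixed vector $e_\ell$. Since $1/(1-\alpha)\le2$,
$$\sum_{t\in I}\langle\hat g_\ell,z_\ell-e_\ell\rangle\le3r_\ell\beta^J\Big(\sum_{t\in I}\|g_t\|^2\Big)^{1/2}\le3r_\ell\beta^J\Big(\sum_{t\in I}\|g_t\|^{\frac1{1-\alpha}}\Big)^{1-\alpha}.$$
Let $H=\big(\sum_{t=1}^K\|g_t\|^{1/(1-\alpha)}\big)^{1-\alpha}$. Hölder's inequality over the $n_\ell$ blocks, followed by (9), gives
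$$\sum_t\langle\hat g_J,v_J-u_J\rangle\le3\beta^JH\sum_\ell r_\ell n_\ell^\alpha\le51\,\beta^{3J}R\,n_1^\alpha H.$$
By (14), Hölder's inequality and $n_1\le K$,
$$\sum_t\langle g_t,\xi_t\rangle\le5\beta^{6J}R\,\frac{n_1}K\,K^\alpha H\le5\beta^{6J}R\,n_1^\alpha H.$$
Sum (13) over $t$, insert the result in (12), and divide by $K$. ∎

### C.2 Proofs of the convergence guarantees

**Proof of Theorems 4 and 7.** Write $\varepsilon=\varepsilon_\nu$, with $\nu$ as in the respective theorem. We first show that every completed epoch satisfies
$$\Delta(y_K)\le\theta\Delta(y_0)+C'\varepsilon(K), \tag{15}$$
where $C'$ depends only on $p$. Let $S=\sum_t\|g_t\|^q$ and $B=56\beta^{6J}R$.

*Theorem 4 with $p\ge2$.* Take $\alpha=1/p$ in Lemma 8. By Lemma 10, its last two terms satisfy
$$\frac{Bn_1^{1/p}}KS^{1/q}-\frac{\theta c}2S\le\Big(\frac2\theta\Big)^{p-1}\frac{B^p}{(cK)^{p-1}}\cdot\frac{n_1}K.$$

*Theorem 4 with $p\le2$.* Take $\alpha=1/2$. Since $q\ge2$, we have $(\sum_t\|g_t\|^2)^{1/2}\le K^{1/2-1/q}S^{1/q}$. Lemma 10 bounds the last two terms by
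$$\Big(\frac2\theta\Big)^{p-1}\frac{B^p}{(cK)^{p-1}}\Big(\frac{n_1}K\Big)^{p/2}.$$

*Theorem 7.* Take $\alpha=1/2$ and drop the negative term. Accepted steps have $\|g_t\|\le(\varepsilon(K)/(cK))^{1/q}$, so the remaining term is at most
$$B\sqrt{\frac{n_1}K}\,\Big(\frac{\varepsilon(K)}{cK}\Big)^{1/q}=\left[\frac{B^p}{(cK)^{p-1}}\Big(\frac{n_1}K\Big)^{p/2}\right]^{1/p}\varepsilon(K)^{1/q}.$$

In all three cases, (10) gives (15).

Next we combine the epochs. Since $\nu\le p/2$ and $\lambda$ is non-decreasing,
$$\varepsilon(k')\le(k/k')^{3p/2-1}\,\varepsilon(k)\qquad(1\le k'\le k). \tag{16}$$
In particular, $\theta\,\varepsilon(K/2)\le\varepsilon(K)/2$.

Let $(x,y)$ be returned by the initial call at $x_0$, and let $g=\operatorname{grad}f(x)$. By (3), convexity, (4a) and Lemma 10,
$$\Delta(y)\le\langle g,\operatorname{Log}_xx_0-\operatorname{Log}_xx^\star\rangle-c\|g\|^q\le\beta R\|g\|-c\|g\|^q\le\frac{(\beta R)^p}{c^{p-1}}\le\varepsilon(1).$$

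Put $C=\max\{2C',K_0^{3p/2}\}$. We show by induction that the gap at the start of the epoch of length $K$ is at most $C\varepsilon(K/2)$. For $K=K_0$ this follows from (16). Suppose that it holds for $K$. Under (U3′), each repetition lowers the kept value by more than $\varepsilon(K)/K$, so there are at most $CK/(2\theta)$ repetitions. Under either rule, the epoch is therefore completed within $C''K$ calls, where $C''=1+C/(2\theta)$. By (15), the gap at its end is at most $C\varepsilon(K)/2+C'\varepsilon(K)\le C\varepsilon(K)$. This completes the induction.

Finally, suppose that after $k$ calls the first uncompleted epoch has length $K$. Then $k\le2C''K$. If $k\ge K/2$, the gap is at most $C\varepsilon(K/2)\le C(4C'')^{3p/2}\varepsilon(k)$ by (16). If $k<K/2$, no epoch has been completed, so $K=K_0$ and the gap is at most $\varepsilon(1)\le K_0^{3p/2}\varepsilon(k)$. ∎

**Proof of Proposition 6.** Let $R_j=2^{-j}R$. In stage $j\ge0$, run the algorithm from the output of the previous stage (from $x_0$ if $j=0$), with $R_j$ in place of $R$, for
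$$k_j=\Big\lceil\sqrt{8C_2(1+\Lambda R_j)/(\mu c)}\Big\rceil$$
calls. If the stage starts within $R_j$ of $x^\star$, Theorem 4 bounds its final gap by $\mu R_j^2/8$. By strong convexity, its output is then within $R_{j+1}$ of $x^\star$. Hence $O(\log(2+\mu R^2/\epsilon))$ stages suffice. The result follows from $k_j=O\big((1+\sqrt{\Lambda R_j})/\sqrt{\mu c}\big)$ and $\sum_j\sqrt{R_j}=O(\sqrt R)$. ∎

## Appendix D. Auxiliary lemmas

Both lemmas are standard, and we include proofs for completeness.

**Lemma 9 (Adaptive online gradient descent [22]).** *Let $g_1,\dots,g_T$ be vectors in a Euclidean space, and let $S_t=\sum_{i\le t}\|g_i\|^2$. Let $z_1=0$ and $z_{t+1}=\Pi_r(z_t-rg_t/\sqrt{S_t})$. For every $e$ with $\|e\|\le r$,*
$$\sum_{t=1}^T\langle g_t,z_t-e\rangle\le3r\sqrt{S_T}.$$

**Proof.** Discard any initial steps with $S_t=0$. Since the projection is non-expansive,
$$\langle g_t,z_t-e\rangle\le\frac{\sqrt{S_t}}{2r}\big(\|z_t-e\|^2-\|z_{t+1}-e\|^2\big)+\frac{r\|g_t\|^2}{2\sqrt{S_t}}.$$
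As $S_t$ is non-decreasing and $\|z_t-e\|\le2r$, summation by parts bounds the sum of the first terms by $2r\sqrt{S_T}$. The second term is at most $r(\sqrt{S_t}-\sqrt{S_{t-1}})$, which sums to $r\sqrt{S_T}$. ∎

**Lemma 10 (Young-type inequality).** *For $B,S\ge0$ and $b>0$, we have $BS^{1/q}-bS\le B^p/b^{p-1}$.*

**Proof.** If the left-hand side is positive, then $S^{1/p}<B/b$. Hence $BS^{1/q}=B(S^{1/p})^{p-1}\le B^p/b^{p-1}$. ∎
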